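# Optimal Localization of Total Variation in Latent-Tree Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far apart the leaf distributions of two tree Ising models can be, as a multiple of the largest difference $\epsilon$ between their pairwise leaf correlations. With $n$ leaves, the total variation distance is $O(n^{3/2}\epsilon)$ for arbitrary trees and weights. The factor $n^{3/2}$ is optimal, even when the two trees coincide. The previous bounds, due to Kandiros, Daskalakis, Dagan and Choo, were $2n^2\epsilon$ for a common tree and $O(Dn^5\epsilon)$ for different trees of diameter $D$. Our proof is an efficient algorithm. It gives proper learning with unknown topology, and identity testing, from $O(n^3\log n/\epsilon^2)$ samples.

## 1 Introduction

A common way to learn or test a high-dimensional graphical model is to show that any large discrepancy between two models is visible on a few variables. Such *localization* inequalities reduce a global problem to the estimation of small marginals. For fully observed trees they follow from the factorization of the distribution [DP17], and they underlie sample-optimal learning algorithms [DP21].

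Latent variables destroy this factorization. The basic example is an Ising model on a tree that is observed only at its leaves, known in phylogenetics as the Cavender–Farris–Neyman model. Its pairwise leaf correlations determine its leaf distribution. Without assumptions on the weights, however, approximate correlations determine neither the tree nor approximate weights. We study three goals for this model, all posed in [KDDC23].

1. **(Localization)** Find the smallest $\Lambda(n)$ such that an error of $\epsilon$ in all pairwise correlations implies an error of at most $\Lambda(n)\epsilon$ in total variation.
2. **(Identity Testing)** Decide from samples whether two leaf distributions are equal or far apart.
3. **(Proper Learning)** Find from samples a tree model whose leaf distribution is close to the true one.

We settle the first goal up to an absolute constant. As a consequence, we improve the bounds of [KDDC23] for the other two.

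### 1.1 Results

A *tree model* consists of a tree with leaves $1,\dots,n$ and a weight $\theta_f\in[-1,1]$ on each edge $f$. Each vertex $v$ has a spin $x_v\in\{-1,1\}$. The spin of a root is uniform. The edge variables $x_ux_v$, for edges $f=uv$, have means $\theta_f$ and are independent of each other and of the root spin. Thus $\alpha_{uv}:=\mathbb E[x_ux_v]$ is the product of the weights on the path from $u$ to $v$. The *leaf distribution* is the law of $(x_1,\dots,x_n)$.

**Theorem 1.** *There are absolute constants $C,c>0$ with the following properties.*

- ***Upper bound:** If $\mu,\mu'$ are the leaf distributions of any two tree models with $n$ leaves, and $|\alpha_{ij}-\alpha'_{ij}|\le\epsilon$ for all leaves $i,j$, then*
$$\mathrm{TV}(\mu,\mu')\le Cn^{3/2}\epsilon .$$
- ***Lower bound:** For all $n\ge3$ and $0<\epsilon\le n^{-2}$, there are two such models with $\mathrm{TV}(\mu,\mu')\ge cn^{3/2}\epsilon$. They have nonnegative weights and share one tree, with internal degrees three and diameter $O(\log n)$.*

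Hence $\Lambda(n)=\Theta(n^{3/2})$. In particular, allowing different topologies or a large diameter changes $\Lambda(n)$ by only a constant factor.

**Corollary 1.** *Given $O(n^3\log(n/\delta)/\epsilon^2)$ samples from each of two leaf distributions $\mu,\mu'$ on unknown trees, a polynomial-time test distinguishes $\mu=\mu'$ from $\mathrm{TV}(\mu,\mu')>\epsilon$ with probability $1-\delta$.*

We deduce the upper bound from a constructive statement. Running times count operations on real numbers.

**Theorem 2.** *There is a deterministic algorithm that takes $\epsilon\in(0,1)$ and a symmetric array $(\hat\alpha_{ij})$, runs in time $\mathrm{poly}(n,1/\epsilon)$, and outputs a tree model with leaf distribution $\hat\mu$. Every leaf distribution $\mu$ whose correlations satisfy $\max_{i\ne j}|\alpha_{ij}-\hat\alpha_{ij}|\le\epsilon$ has $\mathrm{TV}(\mu,\hat\mu)=O(n^{3/2}\epsilon)$.*

By the lower bound in Theorem 1, no procedure with this input can replace $n^{3/2}$ by a factor of smaller order, whatever its running time.

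**Corollary 2.** *A leaf distribution with unknown tree and weights can be properly learned to total variation distance $\epsilon$, with probability $1-\delta$, in polynomial time from $O(n^3\log(n/\delta)/\epsilon^2)$ samples.*

The table compares these results with [KDDC23], whose bounds are the best published ones that we know of. Here $D$ is the smaller of the two diameters. Constants and factors $\log(n/\delta)$ are omitted.

| | [KDDC23] | This paper |
|---|---|---|
| Localization, same topology | $n^2\epsilon$ | $n^{3/2}\epsilon$ (optimal factor) |
| Localization, different topologies | $Dn^5\epsilon$ | $n^{3/2}\epsilon$ (optimal factor) |
| Samples for testing | $D^2n^{10}/\epsilon^2$ | $n^3/\epsilon^2$ |
| Samples for learning, known topology | $n^4/\epsilon^2$ | $n^3/\epsilon^2$ |
| Samples for learning, unknown topology | $n^{14}/\epsilon^6$ | $n^3/\epsilon^2$ |

Our optimality claim concerns $\Lambda(n)$. We do not claim that the sample bounds are optimal, or that a bound linear in $\epsilon$ is tight when $\epsilon\gg n^{-2}$.

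## 2 Technical Contributions – Proof Sketch

### 2.1 Preliminaries

The *length* of an edge is $\ell_f=-\log|\theta_f|\in[0,\infty]$. Logarithms are natural, and $\lesssim$ hides absolute constants. The leaf distribution is unchanged if we subdivide an edge into two edges whose weights multiply to the old weight, or if we contract an internal edge of weight one. Consequently, the marginal on a subset of leaves is again a leaf distribution, and we may assume when convenient that all internal degrees are three.

### 2.2 Growing a tree from its leaves

The proof in [KDDC23] interpolates between two models through multilinear expressions that need not be probability distributions. We also interpolate, but every intermediate object is a tree model.

We grow the output inward from the leaves. As long as the estimates certify that the pendant edge at a growing tip has some length left, the tip moves forward along that edge. This introduces no error. When the certificate fails, the other tips fall into two sets $A,B$ that are almost uncorrelated given this tip. We then make $A$ and $B$ exactly conditionally independent and continue on each side separately. We call this a *split*.

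### 2.3 The cost of one split

The sets $A$ and $B$ may be interleaved arbitrarily in the true tree. Our main analytic tool, Lemma 3, handles any interleaving. If all conditional covariances across the split are at most $\eta$, it bounds the cost by $\eta\sqrt{|A||B|}$ times a logarithm of the size of the *smaller* side. Summing over pairs would give only $\eta|A||B|$.

### 2.4 Scheduling the splits

There are $n-2$ splits, and a balanced one may cost $n\epsilon$. On a caterpillar, for instance, all tips could reach the spine together, and most splits would have $\Theta(n)$ leaves on each side. We avoid this by giving a bounded head start to tips that represent many leaves. A split made by a tip representing few leaves is then followed by extra growth, and the resulting decay of correlations discounts later splits. The average cost becomes $O(\sqrt n\,\epsilon)$.

### 2.5 Why the exponent is 3/2

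Attach $\Theta(n)$ pairs of nearly identical leaves to a hidden center, with weights about $n^{-1/2}$. Each pair disagrees with probability $p\le 1/n$, and the two models differ in which member of the pair is the noisy one. Pairwise correlations differ by only $\epsilon\approx p/n$. With probability about $np$, some pair disagrees. Comparing that pair with an estimate of the center then distinguishes the models with advantage about $n^{-1/2}$. The distance is therefore at least of order $p\sqrt n\approx n^{3/2}\epsilon$.

## 3 Related Work

Farach and Kannan [FK99] learned this model under a lower bound on the leaf correlations. Cryan, Goldberg and Goldberg [CGG01] removed that assumption, and also allowed asymmetric transitions, with a large polynomial sample size. Bresler and Karzand [BK20] proved localization with the factor $n2^n$. The closest work is [KDDC23], which gave the first polynomial factor. Our corollaries follow its route from localization to testing and learning. Its learner for unknown topology builds on the forest reconstruction of [DMR09], which we do not need. More recently, Fu [Fu26] studied the different problem of approximating the distance between two given models on the same tree.

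For fully observed trees, [BBK22] reconstructs a model from adversarially perturbed correlations, as Theorem 2 does. That work also uses decay of correlations to limit the accumulation of errors. Assigning hidden vertices to nearby observed ones appears in [CTAW11]. Simultaneous growth from terminals and growth with head starts are familiar from [GW95] and [MPX13], respectively.

The two lemmas of Section 5 are known in substance. The inequality in Lemma 1 goes back to Evans, Kenyon, Peres and Schulman [EKPS00], and the decomposition of a symmetric channel used there is standard in coding theory. Lemma 2 is an elementary relative of the information-percolation bounds in [AB20, PW20]. We prove both lemmas.

## 4 Algorithm

Assume $n\ge3$. For $n=2$, a single edge suffices.

**Frames.** The algorithm maintains a *frame*, which is a tree with leaves $1,\dots,n$ in which some internal vertices are *placeholders* for parts not yet built. The neighbors of a placeholder form a *group*, and its members are *tips*. Each tip has degree two and belongs to one group. Every edge that does not touch a placeholder has a weight.

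For a tip $k$, let $L_k$ be the set of leaves that remain connected to $k$ when its placeholder is deleted, and let $n_k=|L_k|$ be the *size* of $k$. Within a group, the sets $L_k$ partition $[n]$. For a subset $A$ of a group, write $L_A=\bigcup_{k\in A}L_k$ and $n_A=|L_A|$.

Each tip has an *origin* $o(k)\in[n]$ and a *level* $\tau_k\ge0$. Tips in a group will have distinct origins. For two such tips, let $\beta_{kl}$ be the point of $[-1,1]$ nearest to
$$e^{\tau_k+\tau_l}\,\hat\alpha_{o(k)o(l)} .$$
Initially there is one group. Each leaf $i$ is joined by an edge of weight one to its own tip, which has origin $i$ and level $0$.

**Operations.**

- *Advance $k$ by $s$.* Insert a new vertex between $k$ and its placeholder, joined to $k$ with weight $e^{-s}$. The new vertex takes over the role and name of the tip $k$, with the same origin and with level $\tau_k+s$.
- *Split at $j$ along $(A,B)$.* Here $A,B$ are nonempty and partition the other tips in the group of $j$. Join two new tips $j_A,j_B$ to $j$ with weight one. These *copies* inherit the origin and level of $j$. Replace the old placeholder by two placeholders, with groups $A\cup\{j_A\}$ and $B\cup\{j_B\}$. Note that $L_{j_A}=L_j\cup L_B$ and $L_{j_B}=L_j\cup L_A$.
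- *Close a group $\{k,l\}$.* Replace its placeholder by an edge $kl$ of weight $\beta_{kl}$.

**Schedule.** There is a clock $t$, and we write $\eta=\epsilon e^{2t}$. A tip $j$ is *blocked* if the other tips of its group have a partition into nonempty sets $A,B$ with
$$|\beta_{kl}-\beta_{kj}\beta_{jl}|\le5\eta\qquad\text{for all }k\in A,\ l\in B. \tag{1}$$
This holds exactly when the graph of pairs violating the inequality is disconnected, so it is easy to test. The *target* of a tip $k$ is $t-g(n_k)$, where $g$ is the nonincreasing function
$$g(m)=\begin{cases}1+m^{-1/4},& 1\le m\le n/2,\\ 0,& m>n/2.\end{cases}$$

> **Algorithm 1.** Set $t\leftarrow2$. While there is a group:
> - If some tip $j$ is blocked, run Sweep$(j)$.
> - Otherwise, advance every tip by $\epsilon$ and set $t\leftarrow t+\epsilon$.
>
> Output the final weighted tree.
>
> **Sweep$(j)$.** Split at $j$ along a partition satisfying (1). For each of the two copies $k$:
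> - If the group of $k$ has two tips, close it.
> - Otherwise, while $k$ is below its target and not blocked, advance it by $\min\{\epsilon,\ t-g(n_k)-\tau_k\}$. If it ends below its target, run Sweep$(k)$.

A *sweep* means one call from the main loop together with all its recursive calls.

Copies are larger than their parent, and a split does not change the sizes of other tips. Hence levels never exceed targets, and in particular $\tau_k\le t$. Between sweeps, every tip is at its target and every group has at least three tips.

Once $5\eta\ge2$, all tips are blocked, so the clock ticks $O(1+\epsilon^{-1}\log(1/\epsilon))$ times. There are $n-2$ splits and $n-1$ closings. Within a sweep, each copy advances by at most $2$ in total. The running time is therefore $\mathrm{poly}(n,1/\epsilon)$.

## 5 Two Lemmas on Information Flow

The first lemma lets us replace a subtree by a single noisy leaf of random strength.

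**Lemma 1.** *Let $v$ be a vertex and $L$ a set of vertices in a tree model. Given $x_v$, the spins $x_L$ can be generated as follows. Draw a strength $\sigma\in[0,1]$ independently of $x_v$. Draw a bit $z\in\{-1,1\}$ with mean $\sigma x_v$. Then draw $x_L$ from a law depending only on $(\sigma,z)$. Moreover,*
$$\mathbb E\sigma^2\le\min\Big\{1,\sum_{a\in L}\alpha_{av}^2\Big\}.$$

*Proof.* Let $\sigma$ and $z$ be the absolute value and sign of $\mathbb E[x_v\mid x_L]$, with a fair coin as the sign of zero. Flipping all spins preserves the law, so $(\sigma,zx_v)$ is independent of $x_v$. Also $\mathbb E[zx_v\mid\sigma]=\sigma$. The posterior mean is a sufficient statistic for $x_v$, which gives the representation.

For the inequality, root the tree at $v$ and use induction from the leaves. An observed vertex has strength one. Crossing an edge multiplies the strength by $|\theta_f|$. Combining two conditionally independent observations of strengths $p,q$ gives mean squared strength
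$$\frac{(p+q)^2}{2(1+pq)}+\frac{(p-q)^2}{2(1-pq)}=\frac{p^2+q^2-2p^2q^2}{1-p^2q^2}\le p^2+q^2 .$$
If $pq=1$, the last bound is trivial. ∎

**Lemma 2.** *For vertices $a,b$ and any vertex set $W$ of a tree model, $I(x_a;x_b\mid x_W)\le\alpha_{ab}^2$.*

*Proof.* Fix a value of $x_W$ of positive probability. The spins on the path from $a$ to $b$ still form a Markov chain. If one of them is constant, then $x_a$ and $x_b$ are independent. Otherwise, the spins $(y,y')$ on a path edge of weight $\theta$ have law proportional to $(1+py)(1+qy')(1+\theta yy')$, for some $|p|,|q|<1$. Direct computation shows that their squared correlation coefficient is
$$\theta^2\,\frac{(1-p^2)(1-q^2)}{(1-\theta^2p^2)(1-\theta^2q^2)}\le\theta^2 .$$
Correlation coefficients multiply along a binary Markov chain. Finally, the mutual information of two bits is at most the $\chi^2$-divergence of their law from the product of its marginals, and this equals their squared correlation coefficient. ∎

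## 6 A Decoupling Inequality

**Lemma 3.** *Let $r$ be a vertex of a tree model, and let $A,B$ be disjoint nonempty sets of leaves other than $r$. Suppose that nonnegative numbers $(u_a)_{a\in A\cup B}$ satisfy*
$$|\alpha_{ab}-\alpha_{ar}\alpha_{rb}|\le u_au_b\qquad(a\in A,\ b\in B).$$
*Let $\nu$ be the law of $(x_r,x_A,x_B)$, and let $\nu'=\nu(x_r)\,\nu(x_A\mid x_r)\,\nu(x_B\mid x_r)$. Then*
$$\mathrm{TV}(\nu,\nu')\lesssim\log\big(2\min\{|A|,|B|\}\big)\,\|u_A\|_2\,\|u_B\|_2 .$$

*Proof.* Assume $|A|\le|B|$, and put $U=\|u_A\|_2\|u_B\|_2$. Root the tree at $r$. After flipping the spins of suitable vertices, we may assume that all weights are nonnegative.

Let the *height* $H(v)$ be the length of the path from $r$ to $v$, and put $\rho_a=e^{-H(a)}$. Writing $a\wedge b$ for the lowest common ancestor, the hypothesis reads
$$\alpha_{ab}\big(1-e^{-2H(a\wedge b)}\big)\le u_au_b. \tag{2}$$
We have $\rho_a\rho_b=\alpha_{ab}e^{-2H(a\wedge b)}$ and $he^{-2h}\le1-e^{-2h}$. Hence
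$$\rho_a\rho_b\,h\le u_au_b\qquad\text{for every finite }0\le h\le H(a\wedge b). \tag{3}$$
Subdivide the edges that cross height one. Call an edge *deep* if its upper endpoint has height at least one, and *shallow* otherwise. Both endpoints of a shallow edge have height at most one.

For a set $F$ of edges, generate two spin configurations $x^A,x^B$ with the same root spin. They share their edge variables outside $F$ and use independent edge variables on $F$. Let $\nu_F$ be the law obtained by reading the leaves of $A$ from $x^A$ and those of $B$ from $x^B$. Then $\nu_\emptyset=\nu$, and $\nu_F=\nu'$ when $F$ contains all edges. We enlarge $F$ in stages. The *cost* of a stage is the total variation distance by which $\nu_F$ moves.

**Step 1: deep edges.** Add all deep edges at once. Let $R$ consist of $r$ and the endpoints of the shallow edges. The effect is to make $x_A$ and $x_B$ independent given $x_R$. By Pinsker's inequality, the squared cost is at most
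$$I(x_A;x_B\mid x_R)=\sum_{a\in A,\,b\in B}I\big(x_a;x_b\mid x_R,x_{A_{<a}},x_{B_{<b}}\big),$$
where $A$ and $B$ are ordered arbitrarily. If $H(a\wedge b)<1$, then $a\wedge b\in R$ and the term vanishes. Otherwise Lemma 2 and (2) bound it by $(1-e^{-2})^{-2}u_a^2u_b^2$. So this step costs $O(U)$.

**Step 2: one block of shallow edges.** For a shallow edge $f$, let $S(f)$ be the sum of $\rho_a^2$ over the leaves $a\in A\cup B$ below $f$. This quantity is nondecreasing toward the root. A *block of index $m$* consists of a topmost shallow edge with $\lfloor S\rfloor=m$, together with all shallow edges below it that have $\lfloor S\rfloor=m$. The blocks partition the shallow edges. For $m\ge1$ a block is a path, because two sibling edges with $S\ge m$ force $S\ge2m\ge m+1$ on their parent edge.

We add blocks to $F$ in increasing order of index. For a block $\Gamma$, let $h_\Gamma(v,w)$ be the total length of the edges of $\Gamma$ that lie above both $v$ and $w$. We claim that a block of index $m$ satisfies
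$$\mathrm{cost}(\Gamma)^2\lesssim\frac1{m+1}\sum_{a\in A,\,b\in B}\rho_a^2\rho_b^2\,h_\Gamma(a,b)^2. \tag{4}$$

Condition on the root spin and on the variables of all edges other than the top edge of $\Gamma$ and its descendants. The two configurations agree at the top vertex of $\Gamma$, and by symmetry we may take that spin to be $+1$.

Let $V$ be the set of lower endpoints of edges of $\Gamma$. Assign each leaf below the top edge to its lowest ancestor in $V$, possibly the leaf itself. Let $S^A_v$ and $S^B_v$ be the sums of $\rho^2$ over the leaves of $A$ and of $B$ assigned to $v$. If $m=0$, all these sums total less than one. If $m\ge1$, the bottom vertex $v_0$ has $S^A_{v_0}+S^B_{v_0}\ge m$, and the sums at the other vertices total less than one.

The edges leading from $v$ to its assigned leaves are already in $F$. Given the spins on $V$, the assigned leaves are therefore generated independently for each $v$ and for each of the two sets. By Lemma 1 and data processing, we may replace them by noisy copies $z_v$ of $x^A_v$ and $z'_v$ of $x^B_v$. Their strengths $p_v,q_v$ are all independent. Since $H(v)\le1$,
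$$\mathbb Ep_v^2\le\min\{1,e^2S^A_v\},\qquad \mathbb Eq_v^2\le\min\{1,e^2S^B_v\}.$$
In particular, $\sum_v\mathbb Ep_v^2$ and $\sum_v\mathbb Eq_v^2$ are at most $1+e^2$.

Fix the strengths and take $I,J\subseteq V$. Write $p_I=\prod_{v\in I}p_v$, and similarly $q_J$. Let $i_f,j_f\in\{0,1\}$ be the parities of the numbers of vertices of $I$ and of $J$ below $f$. Before and after $\Gamma$ is added, the mean of $\prod_{v\in I}z_v\prod_{w\in J}z'_w$ equals, respectively,
$$p_Iq_J\prod_{f\in\Gamma}\theta_f^{(i_f+j_f)\bmod2}\qquad\text{and}\qquad p_Iq_J\prod_{f\in\Gamma}\theta_f^{\,i_f+j_f}.$$
These differ by at most
$$2p_Iq_J\sum_{f\in\Gamma}\ell_fi_fj_f\le2p_Iq_J\sum_{v\in I,\,w\in J}h_\Gamma(v,w).$$
By Parseval's identity and Cauchy–Schwarz, the squared total variation distance is at most
$$\sum_{I,J}p_I^2q_J^2\,|I||J|\sum_{v\in I,\,w\in J}h_\Gamma(v,w)^2
\le\sum_{v,w}p_v^2q_w^2\,h_\Gamma(v,w)^2\prod_{v'\ne v}(1+2p_{v'}^2)\prod_{w'\ne w}(1+2q_{w'}^2),$$
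where we used $|I|\le2^{|I|-1}$. Now average over the independent strengths. Both products have bounded expectation, so convexity and Jensen's inequality give
$$\mathrm{cost}(\Gamma)^2\lesssim\sum_{v,w\in V}\mathbb Ep_v^2\;\mathbb Eq_w^2\;h_\Gamma(v,w)^2. \tag{5}$$

The sum in (4) equals $\sum_{v,w}S^A_vS^B_w\,h_\Gamma(v,w)^2$, so (5) proves (4) for $m=0$. For $m\ge1$, suppose that $S^A_{v_0}\ge m/2$; the case $S^B_{v_0}\ge m/2$ is symmetric. Since $h_\Gamma(v,w)\le h_\Gamma(v_0,w)$, the right side of (5) is at most a constant times
$$\sum_wS^B_w\,h_\Gamma(v_0,w)^2\le\frac2m\sum_wS^A_{v_0}S^B_w\,h_\Gamma(v_0,w)^2 .$$
This proves (4).

**Step 3: summing over blocks.** Let $M\ge1$ be a power of two. The shallow edges with $M\le S<2M$ form maximal descending paths, and the sets of leaves below different paths are disjoint. Each path consists of at most $M$ blocks, all of index at least $M$.

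Let $A',B'$ be the parts of $A,B$ below one such path. By (4), Cauchy–Schwarz and (3), its blocks $\Gamma$ have total cost at most a constant times
$$\Bigg(\sum_{a\in A',\,b\in B'}\rho_a^2\rho_b^2\Big(\sum_\Gamma h_\Gamma(a,b)\Big)^2\Bigg)^{1/2}\le\|u_{A'}\|_2\|u_{B'}\|_2 .$$
Another application of Cauchy–Schwarz shows that all these paths together cost $O(U)$. The same holds for the blocks of index zero, which also have disjoint sets of leaves below them.

Let $M_0$ be the least power of two with $M_0\ge2|A|$. We add the blocks of index less than $M_0$ and then stop. Their total cost is $O(U\log(2|A|))$.

**Step 4: the remaining edges.** Add the edges with $S\ge M_0$ one at a time, descendants first. The proof of (5) applies to a single edge $f$, because $V$ is then one vertex and both strengths are at most one. It bounds the cost of $f$ by a constant times $\ell_f\sum_{a\in A\text{ below }f}\rho_a$. The total is thus $O(\sum_{a\in A}\rho_ah_a)$, where $h_a$ is the combined length of the edges of this step that lie above $a$.

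Suppose $h_a>0$, and consider the lowest of these edges. The leaves $b\in B$ below it satisfy $H(a\wedge b)\ge h_a$ and $\sum_b\rho_b^2\ge M_0-|A|\ge|A|$. Squaring (3) and summing over these $b$ gives $\rho_ah_a\le u_a\|u_B\|_2/\sqrt{|A|}$. Therefore $\sum_a\rho_ah_a\le U$. Adding the costs of all steps proves the lemma. ∎

## 7 Proof of Theorem 2 and Theorem 1 (Upper bound)

Fix a leaf distribution $\mu$ whose correlations $\alpha$ are within $\epsilon$ of $\hat\alpha$.

### 7.1 Intermediate models

For the analysis, we associate with each group $G$ a tree model $\mu_G$ with leaf set $G$ and internal degrees three. Its correlations will be
$$\gamma_{kl}=e^{\tau_k+\tau_l}\,\alpha_{o(k)o(l)}. \tag{6}$$
Since $|\gamma_{kl}|\le1$ and all levels are at most $t$, equation (6) implies
$$|\gamma_{kl}-\beta_{kl}|\le\eta. \tag{7}$$
Substituting each $\mu_G$ for its placeholder turns the frame into a tree model, which we call the *hybrid*. Initially we use the true model, so the hybrid has leaf distribution $\mu$. At the end, the hybrid is the output. We maintain (6) as follows.

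*Advances.* Suppose that $|G|\ge3$ and that the pendant edge of $j$ in $\mu_G$ has length $\ell<\epsilon$. The other two branches at the neighbor of $j$ define a partition $(A,B)$. For $k\in A$ and $l\in B$,
$$|\gamma_{kl}-\gamma_{kj}\gamma_{jl}|=|\gamma_{kl}|(1-e^{-2\ell})\le2\epsilon\le2\eta .$$
By (7), condition (1) holds and $j$ is blocked. So whenever a tip advances by $s\le\epsilon$, its pendant edge has length at least $s$. We subdivide that edge and transfer the outer part, of weight $e^{-s}$, to the frame. This preserves both (6) and the leaf distribution of the hybrid. Simultaneous advances use distinct pendant edges.

*Splits.* The two new groups receive the marginals of $\mu_G$ on $A\cup\{j\}$ and $B\cup\{j\}$. This preserves (6). In the hybrid, it makes $x_A$ and $x_B$ independent given $x_j$.

*Closings.* The weight of one edge changes from $\gamma_{kl}$ to $\beta_{kl}$.

### 7.2 The cost of an operation

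For vertices $a,b$ of the frame, let $d(a,b)$ be the total length of the edges created by advances on the path between them. For distinct leaves, put
$$X_{ab}=d(a,b)-2t .$$
Let $N_{ab}$ be the number of placeholders on this path. Initially $N_{ab}=1$, and once $N_{ab}$ is zero it stays zero. A tick of the clock increases $d(a,b)$ by $2N_{ab}\epsilon$. Hence
$$X_{ab}\text{ starts at }-4\text{ and is nondecreasing as long as }N_{ab}\ge1. \tag{8}$$

For a split $v$ at $j$ along $(A,B)$, and for a closing $w$ of $\{k,l\}$, define
$$Y_v=\sum_{a\in L_A,\,b\in L_B}e^{-2X_{ab}(v)},\qquad Y_w=\sum_{a\in L_k,\,b\in L_l}e^{-2X_{ab}(w)},$$
where $X_{ab}(\cdot)$ is the value at the moment of the operation. For a split, also define
$$\kappa_v=\min\{|A|,|B|\},\qquad s_v=\min\{n_j,n_A,n_B\}.$$

**Lemma 4.** *A split $v$ moves the leaf distribution of the hybrid by $O(\epsilon\log(2\kappa_v)\sqrt{Y_v})$ in total variation. A closing $w$ moves it by at most $\epsilon\sqrt{Y_w}$.*

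*Proof.* Let $G$ be the group involved. Given $x_G$, the vectors $x_{L_k}$ for $k\in G$ are independent, and the operation does not change their conditional laws. Lemma 1 represents them by noisy bits with independent strengths $\sigma_k$, where
$$\mathbb E\sigma_k^2\le\sum_{a\in L_k}e^{-2d(a,k)}.$$
Note that $d(a,b)=d(a,k)+d(l,b)$ for $a\in L_k$, $b\in L_l$ and $k\ne l$.

At a split, (1) and (7) give $|\gamma_{kl}-\gamma_{kj}\gamma_{jl}|\le8\eta$ for $k\in A$, $l\in B$. Fix the strengths. In $\mu_G$, attach to each $k\in A\cup B$ a new leaf with weight $\sigma_k$. Lemma 3 applies to these leaves with $r=j$ and $u_k=\sqrt{8\eta}\,\sigma_k$. Averaging over the strengths bounds the cost by a constant times
$$\log(2\kappa_v)\,\eta\,\Big(\sum_{k\in A}\mathbb E\sigma_k^2\sum_{l\in B}\mathbb E\sigma_l^2\Big)^{1/2}\le\epsilon\log(2\kappa_v)\sqrt{Y_v}.$$

At a closing, the correlation of the two noisy bits changes by at most $\eta\sigma_k\sigma_l$. The cost is at most $\eta\,\mathbb E[\sigma_k\sigma_l]\le\epsilon\sqrt{Y_w}$. ∎

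### 7.3 Adding up the costs

**Lemma 5.** $\displaystyle\sum_{\text{closings }w}\sqrt{Y_w}\le e^4n^{3/2}+\sum_{\text{splits }v}\sqrt{Y_v}.$

*Proof.* In a closing $w$ of $\{k,l\}$, choose $k$ with $n_k\le n/2$. It descends from the initial tip of the leaf $i=o(k)$ through splits $v_1,\dots,v_h$. At $v_q$, name the sides $A_q,B_q$ so that the ancestor of $k$ is the copy $j_{B_q}$. Then
$$L_k=\{i\}\cup L_{A_1}\cup\dots\cup L_{A_h},\qquad L_l\subseteq L_{B_q}\ \text{ for every }q .$$
By (8), $Y_w\le e^8n+\sum_qY_{v_q}$. Hence $\sqrt{Y_w}\le e^4\sqrt n+\sum_q\sqrt{Y_{v_q}}$.

All ancestors of $k$ have size at most $n/2$. The sizes of the two copies at a split sum to $n+n_j$, so at most one of them is that small. Following the small copies from a given split therefore leads to at most one closing, and each split is charged at most once. Summing over the $n-1$ closings proves the lemma. ∎

A split *separates* the leaves $a,b$ if one lies in $L_A$ and the other in $L_B$. The next lemma is the reason for the choice of $g$.

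**Lemma 6.** *For all distinct leaves $a,b$,*
$$\sum_{v\text{ separating }a,b}s_v^{-1/4}\,e^{-2X_{ab}(v)}\lesssim1 .$$

*Proof.* After a split, the vertex $j$ has degree three. In all later frames, its three branches contain the leaf sets $L_j,L_A,L_B$. The separating splits thus lie on the path from $a$ to $b$ in the final tree, with $L_j$ branching off that path. These sets $L_j$ are disjoint, so at most one separating split has $n_j>n/2$.

Next consider a single sweep. Only its initial tip and the descendants of that tip advance or split, and each group it creates contains exactly one such descendant. A split increases $N_{ab}$ exactly when it separates $a,b$. After a separating split, the path passes through both copies and both new placeholders. A split at a tip that lies on the path is not separating, and the path then continues through exactly one of its copies.

It follows that a sweep contains at most one separating split, and that we can follow each of its two copies along the path until the sweep ends. Each either ends in a closing or reaches its target. In the latter case we call it a *survivor*. Such a sweep changes $N_{ab}$ by the number of survivors minus one. No other sweep increases $N_{ab}$.

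At the separating split, $\tau_j\le t-g(n_j)$. All subsequent advances of a survivor lie on the path. So if a survivor has final size $n'$, then
$$X_{ab}\text{ increases by at least }g(n_j)-g(n')\text{ during the rest of the sweep.} \tag{9}$$
We divide the separating splits into three classes.

*Case 1: $n_j\ge\min\{n_A,n_B\}$.* Name the sides so that $a\in L_A$, and consider first the splits with $n_A\le n_B$. For these, $s_v=n_A\le n_j$. At any separating split closer to $b$, the side containing $a$ includes $L_A\cup L_j$, and so has at least $2s_v$ leaves. Thus $s_v$ at least doubles from one split of this kind to the next. The splits with $n_B<n_A$ are symmetric. Since $X_{ab}\ge-4$, this class contributes $O(1)$.

*Case 2: $n_j<\min\{n_A,n_B\}$, and there is a survivor.* Now $s_v=n_j\le n/2$, and both copies have size at least $2n_j$. By (9), $X_{ab}$ increases by at least
$$\delta_v:=(1-2^{-1/4})\,s_v^{-1/4}\le1$$
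before the next separating split. The intervals $[X_{ab}(v),X_{ab}(v)+\delta_v)$ are therefore disjoint, and
$$\sum_v\delta_v\,e^{-2X_{ab}(v)}\le e^2\int_{-4}^\infty e^{-2x}\,dx=O(1).$$

*Case 3: $n_j<\min\{n_A,n_B\}$, and there is no survivor.* Each such sweep decreases $N_{ab}$ by one. Initially $N_{ab}=1$, and $N_{ab}\ge1$ when the $h$-th such sweep begins. So at least $h-1$ earlier sweeps had two survivors. In all but at most one of those sweeps, the separating split had $n_j\le n/2$. One of its two copies has size greater than $n/2$, so (9) shows that $X_{ab}$ increased by at least one. Hence the $h$-th split of this class has $X_{ab}\ge h-6$. The class contributes at most $\sum_{h\ge1}e^{-2(h-6)}=O(1)$. ∎

**Lemma 7.** $\sum_v\sqrt{s_v}\le2n$ *and* $\sum_v\sqrt{\kappa_v}\le2n$, *where the sums run over all splits.*

*Proof.* For $x,y>0$ we have $\sqrt{\min\{x,y\}}\le2(\sqrt x+\sqrt y-\sqrt{x+y})$. Apply this at each internal vertex of a rooted binary tree, with $x,y$ the numbers of leaves below its two children. The right sides telescope to at most twice the number of leaves.

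For the first claim, use the final tree, rooted at a leaf and with degree-two vertices suppressed. For the second, use the recursion tree of the groups, whose leaves are the closings. A group $G$ leads to $|G|-1$ closings, so the two children of a split have $|A|$ and $|B|$ leaves below them. ∎

### 7.4 Concluding the proofs

*Proof of Theorem 2.* By the triangle inequality and Lemmas 4 and 5,
$$\mathrm{TV}(\mu,\hat\mu)\lesssim\epsilon\,n^{3/2}+\epsilon\sum_v\log(2\kappa_v)\sqrt{Y_v}.$$
Cauchy–Schwarz bounds the last sum by
$$\Big(\sum_v s_v^{1/4}\log^2(2\kappa_v)\Big)^{1/2}\Big(\sum_vs_v^{-1/4}\,Y_v\Big)^{1/2}.$$
We have $s^{1/4}\log^2(2\kappa)\lesssim s^{1/4}\kappa^{1/4}\le\sqrt s+\sqrt\kappa$, so the first factor is $O(\sqrt n)$ by Lemma 7. Summing Lemma 6 over all pairs of leaves shows that the second factor is $O(n)$. Hence $\mathrm{TV}(\mu,\hat\mu)=O(n^{3/2}\epsilon)$. The running time was bounded in Section 4. ∎

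*Proof of Theorem 1 (upper bound).* It suffices to treat $\epsilon\in(0,1)$. Run Algorithm 1 with $\hat\alpha=\alpha$. By Theorem 2, its output is within $O(n^{3/2}\epsilon)$ of both $\mu$ and $\mu'$. ∎

*Proof of Corollaries 1 and 2.* Put $\xi=\epsilon/(Cn^{3/2})$, with $C$ a sufficiently large constant. By Hoeffding's inequality and a union bound, $O(\log(n/\delta)/\xi^2)$ samples estimate all correlations to within $\xi/4$ with probability $1-\delta$. To learn, apply Theorem 2 to these estimates. To test, reject when the two estimates of some correlation differ by more than $\xi/2$. Equal distributions are then accepted. If $\mathrm{TV}(\mu,\mu')>\epsilon$, Theorem 1 gives a pair whose true correlations differ by more than $\xi$, so the test rejects. ∎

## 8 Proof of Theorem 1 (Lower bound)

Let $k=\lfloor n/3\rfloor$, $\lambda=k^{-1/2}$ and $p=k\epsilon/4$. Since $\epsilon\le n^{-2}$, we have $kp\le1/36$. In this section, vertices and their spins share the same names.

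**The models.** A hidden center $y$ is joined with weight $\lambda$ to leaves $z_1,\dots,z_k$ and to hidden vertices $w_1,\dots,w_k$. Each $w_i$ is joined to two leaves $u_i,v_i$.

- In $\mu$, the edge $w_iu_i$ has weight $1$ and the edge $w_iv_i$ has weight $1-2p$.
- In $\mu'$, these two weights are exchanged for every $i$.

The remaining $n-3k$ leaves are joined to $y$ with weight zero. Replacing $y$ by a balanced binary tree with edges of weight one gives internal degrees three and diameter $O(\log n)$.

**Correlations.** The pair $u_i,v_i$ has correlation $1-2p$ in both models. In either model, every other pair among the first $3k$ leaves has correlation $\lambda^2(1-2p)^s$ for some $s\in\{0,1,2\}$. All remaining correlations vanish. The correlations of the two models thus differ by at most $4p\lambda^2=\epsilon$.

**Distance.** Put $\psi=\sin(\lambda\sum_iz_i)$. By symmetry,
$$\zeta:=\mathbb E[y\psi]=\mathbb E[\psi\mid y=1]=\operatorname{Im}\,(\cos\lambda+\mathrm i\lambda\sin\lambda)^k .$$
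This complex number has modulus at least $(1-\lambda^2/2)^k\ge1/2$. Its argument is $k\arctan(\lambda\tan\lambda)$. The argument lies in $[\pi/4,\pi/2]$, because $\lambda^2\le\lambda\tan\lambda\le\lambda^2\tan1$, while $\arctan(\lambda^2)\ge\pi\lambda^2/4$ and $\tan1<\pi/2$. Hence $\zeta>1/3$.

Define a function $\phi$ of the leaves by $\phi=u_i\psi$ if $i$ is the only index with $u_i\ne v_i$, and $\phi=0$ if there is no such index. The events $\{u_i\ne v_i\}$ have probability $p$. They are independent of each other and of $(y,w,z)$. On the event $\{u_i\ne v_i\}$, we have $u_i=w_i$ under $\mu$ and $u_i=-w_i$ under $\mu'$. Since $\mathbb E[w_i\psi]=\lambda\zeta$,
$$\mathbb E_\mu\phi=-\mathbb E_{\mu'}\phi=kp(1-p)^{k-1}\lambda\zeta\ge\frac{k^{3/2}\epsilon}{4}\cdot\frac{35}{36}\cdot\frac13\ge\frac{k^{3/2}\epsilon}{13}.$$
Finally, $|\phi|\le1$ and $k\ge n/5$, so $\mathrm{TV}(\mu,\mu')\ge(n/5)^{3/2}\epsilon/13$. ∎
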